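\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OCP}{(\mathbf{OCP_0})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Postponing the doses: an elementary proof of the one-switch structure of optimal chemotherapy in a non-local selection model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimization of the final tumor size in a non-local logistic equation for one phenotype-structured population, with two bounded drug infusion rates and with neither mutations nor state constraints. Olivier and Pouchol proved that, when both drugs act on the tumor, each optimal infusion rate vanishes up to some time strictly before the horizon and is maximal afterwards. Their proof rests on a Pontryagin Maximum Principle in infinite dimension. We prove the same theorem by comparing two trajectories directly, using only the inequality $e^y\geq 1+y$ and an integrating factor.
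\end{abstract}

\section{Introduction}

This note is prompted by the article~\cite{OP} of Olivier and Pouchol, which continues the study of optimal chemotherapy undertaken in~\cite{PCLT}. To compute optimal treatments for a system of healthy and cancer cells, these authors first remove the mutations, the influence of the healthy cells and the state constraints. Their theorem says that in the resulting problem, provided that both drugs act on the tumor, each drug is withheld at first and then given at the maximal rate until the end. Only two switching times remain to be found, and this is what initializes their continuation algorithm.

The proof in~\cite{OP} applies a Pontryagin Maximum Principle (PMP) in $L^2(0,1)$, taken from~\cite{LY}. We give a self-contained proof of the full theorem, in which one comparison inequality is applied twice:
\begin{itemize}
\item a drug is moved to the end of the time-frame, its cumulative effect being kept fixed. The cells then suffer the same total harm from the drug but more competition, so that fewer of them remain;
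\item a drug which is not used at all is given during the last $\varepsilon$ units of time. This gains a term of order $\varepsilon$ and loses only $O(\varepsilon^2)$ in competition.
\end{itemize}

\paragraph{Related work and novelty of the approach.}
Solving a selection equation by an exponential formula, and so reducing it to a scalar ODE, is classical; see~\cite{Karev} for a systematic treatment and~\cite{Perthame} for background. The idea that treating late preserves a useful competition is not ours either. The advantage of spending a given amount of drug as late as possible appears in~\cite{PCLT} for the unstructured logistic equation. Viossat and Noble~\cite{VN}, and then Alvarez and Viossat~\cite{AV}, use comparison principles to rank treatments in models with one sensitive and one resistant cell type.

Our contribution is to carry out such a comparison for a continuum of phenotypes. The total populations of two trajectories may cross, so we compare their \emph{time integrals} instead. We know of no earlier proof of the theorem that avoids the PMP.

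\paragraph{Outline of the paper.}
Section~\ref{S2} sets up the problem and states the theorem. Section~\ref{S3} contains the proof, and Section~\ref{S4} some closing comments.

\section{Model and Optimal Control Problem}
\label{S2}

\subsection{The Model}

The density $n(t,x)$ of cancer cells with phenotype $x\in[0,1]$ at time $t\in[0,T]$ obeys
\begin{equation}
\label{state}
\frac{\partial n}{\partial t}(t,x)=\left[\frac{r(x)}{1+\alpha u_2(t)}-d(x)\rho(t)-\mu(x)u_1(t)\right]n(t,x),
\qquad \rho(t):=\int_0^1 n(t,x)\,dx,
\end{equation}
with $n(0,\cdot)=n^0$. The controls $u_1$ and $u_2$ are the infusion rates of a cytotoxic and of a cytostatic drug. This is the simplified equation of~\cite[Section 3.1]{OP}, with the subscript $C$ omitted. Throughout, we assume that:
\begin{itemize}
\item the constants $T$, $\alpha$, $u_1^{max}$, $u_2^{max}$ are positive;
\item the functions $r$, $d$, $\mu$, $n^0$ are continuous on $[0,1]$, with $r,d>0$ and $\mu,n^0\geq 0$;
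\item $\int_0^1\mu\, n^0\,dx>0$.
\end{itemize}
The last condition is also used in the proof of~\cite{OP}. Without it, $u_1$ has no influence on $n$ and nothing can be said about its optimal values.

A pair $(u_1,u_2)$ of measurable functions is \emph{admissible} if $0\leq u_i\leq u_i^{max}$ on $[0,T]$ for $i=1,2$. Controls that agree almost everywhere are identified. Solutions of~\eqref{state} are continuous functions satisfying the equation integrated in time. Since the equation is linear in $n(\cdot,x)$ once $\rho$ is given, it is equivalent to
\begin{equation}
\label{explicit}
n(t,x)=n^0(x)\,e^{G(t,x)-d(x)R(t)},
\end{equation}
where
\[
G(t,x):=\int_0^t\left[\frac{r(x)}{1+\alpha u_2(s)}-\mu(x)u_1(s)\right]ds,
\qquad R(t):=\int_0^t\rho(s)\,ds.
\]
In particular, every admissible pair has a unique trajectory on $[0,T]$. Indeed, $R$ is determined by the scalar ODE
\begin{equation}
\label{scalar}
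R'(t)=\int_0^1 n^0(x)\,e^{G(t,x)-d(x)R(t)}\,dx,\qquad R(0)=0,
\end{equation}
whose right-hand side is continuous and non-negative, and is bounded and Lipschitz in $R$ for $R\geq 0$.

\subsection{The Optimal Control Problem and the Previous Result}

Problem $\OCP$ is to minimize $\rho(T)$ over all admissible pairs. The following is Theorem~1 in the arXiv version of~\cite{OP}.

\begin{theorem}[Olivier and Pouchol]
\label{main}
Under the above assumptions, if $(u_1,u_2)$ is optimal for $\OCP$, then there are $t_1,t_2\in[0,T)$ such that, almost everywhere,
\[
u_1=u_1^{max}\,\one_{[t_1,T]},\qquad u_2=u_2^{max}\,\one_{[t_2,T]}.
\]
\end{theorem}

\section{Resolution by Comparison}
\label{S3}

\subsection{A Comparison Inequality}

The two drugs play the same role once they are measured by their effect. The bracket in~\eqref{state} equals $r-d\rho-m_1v_1-m_2v_2$, where
\[
m_1:=\mu,\quad v_1:=u_1,\qquad\qquad m_2:=r,\quad v_2:=\frac{\alpha u_2}{1+\alpha u_2}.
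\]
Each map $u_i\mapsto v_i$ is an increasing bijection from $[0,u_i^{max}]$ onto an interval $[0,M_i]$, so we may take the $v_i$ as controls. We fix $i\in\{1,2\}$, freeze the other control, and write $m,v,M$ for $m_i,v_i,M_i$. Let $(n,\rho)$ be the trajectory of $v$. By~\eqref{explicit} and our assumptions, the continuous function
\[
b(t):=\int_0^1 m(x)\,n(t,x)\,dx
\]
is positive on $[0,T]$.

\begin{lemma}
\label{compare}
There is a continuous function $q>0$ on $[0,T]$ with the following property. For any measurable $\tilde v:[0,T]\to[0,M]$, with trajectory $(\tilde n,\tilde\rho)$, and any $x\in[0,1]$,
\begin{equation}
\label{key}
\tilde n(T,x)\leq n(T,x)\exp\left(m(x)D(T)-d(x)\int_0^T qD\,dt\right),
\qquad\text{where } D(t):=\int_0^t(v-\tilde v)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Set $W(t):=\int_0^t(\tilde\rho-\rho)\,ds$ and $k(t):=\int_0^1 d(x)n(t,x)\,dx$. Formula~\eqref{explicit} gives
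\begin{equation}
\label{ratio}
\tilde n(t,x)=n(t,x)\,e^{m(x)D(t)-d(x)W(t)}.
\end{equation}
Since $e^y-1\geq y$, it follows that
\[
W'=\int_0^1 n\left(e^{mD-dW}-1\right)dx\;\geq\; bD-kW.
\]
Multiplying by $e^{-\int_t^Tk}$ and integrating from $W(0)=0$, we obtain
\[
W(T)\geq\int_0^T qD\,dt,\qquad\text{with } q(t):=b(t)\,e^{-\int_t^Tk}.
\]
Inserting this in~\eqref{ratio} at $t=T$ yields~\eqref{key}.
\end{proof}

\subsection{Application to the Problem $\OCP$}

\begin{proof}[Proof of Theorem~\ref{main}]
Take an optimal pair and fix $i$ as above. We must show that $v=M\one_{[\tau,T]}$ for some $\tau<T$.

\medskip
\noindent\textit{Step 1: postponing the drug.}
Define $\tau\in[0,T]$ by $M(T-\tau)=\int_0^Tv\,dt$, and let $\tilde v:=M\one_{[\tau,T]}$. Then $D(0)=D(T)=0$. Moreover, $D$ is non-decreasing on $[0,\tau]$ and non-increasing on $[\tau,T]$, so $D\geq0$. If $v\neq\tilde v$, then $D$ is not identically zero, whence $\int_0^TqD\,dt>0$. As $d>0$, inequality~\eqref{key} gives $\tilde\rho(T)<\rho(T)$, contradicting optimality. Thus $v=M\one_{[\tau,T]}$.

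\medskip
\noindent\textit{Step 2: the drug is used.}
Suppose that $\tau=T$, that is, $v=0$, and now let $\tilde v:=M\one_{[T-\varepsilon,T]}$ with $0<\varepsilon<T$. Then $D$ vanishes on $[0,T-\varepsilon]$ and decreases linearly to $D(T)=-M\varepsilon$. Since $q$ does not depend on $\varepsilon$, we have $\int_0^TqD\,dt=O(\varepsilon^2)$. Integrating~\eqref{key} in $x$ gives
\[
\tilde\rho(T)\leq\int_0^1n(T,x)\,e^{-M\varepsilon\, m(x)+O(\varepsilon^2)}\,dx
=\rho(T)-Mb(T)\,\varepsilon+O(\varepsilon^2),
\]
where the error terms are uniform in $x$. As $b(T)>0$, this contradicts optimality for small $\varepsilon$. Hence $\tau<T$.
\end{proof}

\begin{remark}
\label{existence}
The comparison in Step~1 is valid for any admissible pair, optimal or not. Applying it to each drug in turn produces a pair $(u_1^{max}\one_{[t_1,T]},u_2^{max}\one_{[t_2,T]})$ whose final density is no larger than the original one \emph{at every phenotype}. By continuous dependence in~\eqref{scalar}, the cost of such a pair is a continuous function of $(t_1,t_2)\in[0,T]^2$. It therefore attains its minimum, which proves that $\OCP$ has a solution.
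\end{remark}

\begin{remark}
The weight $q$ has a counterpart in~\cite{OP}: up to a negative constant factor, it is the derivative of the switching function. There it is reached through the PMP, the exclusion of abnormal extremals, the transversality condition and a non-local adjoint equation. Here it comes from the integrating factor of a scalar inequality, and none of these is needed.
\end{remark}

\section{Conclusions}
\label{S4}

The structure of the optimal controls in $\OCP$ has a direct explanation. The final density depends on a treatment only through the cumulative effects of the two drugs and the cumulative competition $\int_0^T\rho\,dt$. Postponing a drug preserves the former and increases the latter.

The argument needs the exponential formula~\eqref{explicit} and the freedom to postpone doses. The first is lost with diffusion and the second with state constraints. Like the original theorem, it therefore makes no claim about the full two-population problem, which is treated numerically in~\cite{OP}.

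\end{document}
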